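# Kernel density estimation with renewal sampled data under mixing of finite order

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal density of a stationary $\mathbb R^d$-valued process is estimated by the kernel method from observations at the instants of an independent renewal process. We show that the maximal deviation of the estimator from its mean obeys the same almost sure law of the logarithm as for independent data, provided that a mixing coefficient involving only finitely many time points decays at a suitable polynomial rate. We assume a bound on time-integrated bivariate probabilities, a bounded density with a moment of some positive order, and regularity of the kernel, bandwidth and gap density. For Poisson sampling under the joint density condition of Wu (1997), with a Lipschitz density and the optimal bandwidth, four time points and a decay exponent above $\max\{8/3,d+1\}$ suffice. Neither number can be lowered.

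*AMS classifications:* Primary: 62G07; Secondary: 60F15, 60G10

*Keywords:* Mixing of finite order; Density estimation; Renewal sampling; Law of the logarithm

## 1. Introduction

Let $X=\{X_t,\ t\in\mathbb R\}$ be a measurable, strictly stationary process in $\mathbb R^d$ with marginal density $f$. Let $0=t_0<t_1<\cdots$ be a renewal process independent of $X$, whose gaps $\tau_k=t_k-t_{k-1}$ have density $g$. We observe $Y_j=X_{t_j}$, $1\le j\le n$, and put

$$f_n(x)=(nb_n^d)^{-1}\sum_{j=1}^nK((x-Y_j)/b_n),\qquad \psi_n=\{\log n/(nb_n^d)\}^{1/2}.$$

For independent data, the exact almost sure size of $\|f_n-Ef_n\|_\infty$ is known from Stute (1982) and Giné and Guillou (2002). The present sampling scheme was studied by Masry (1983). Wu (1997, Theorem 3.1) proved that $\|f_n-f\|_\infty=O(\psi_n)$ a.s. when $f$ is Lipschitz and $b_n=O(\psi_n)$. Besides strong mixing and tail conditions, that theorem assumes that the density $f(x,y;u)$ of $(X_0,X_u)$ satisfies

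$$\sup_{x,y}\ \sup_{s\ge0}\int_0^\infty f(x,y;u+s)g(u)\,du<\infty.\tag{1.1}$$

For Poisson sampling, Wu's Proposition 3.1 needs a polynomial mixing exponent above $(d+1)(d+7/2)$.

Uniform rates for strongly mixing sequences are given by Liebscher (1996) and Hansen (2008), and for $\rho$-mixing sequences by Zhao and Lin (2013). Neumann (1998) couples the estimator with one built from independent data under absolute regularity. Lovas and Tukora (2026) treat a median-of-means version under strong mixing. All these hypotheses constrain the joint law of arbitrarily many observations. Conditions on a fixed number of time points have been used for moment bounds and mean squared errors; see Doukhan and Louhichi (1999) and Johannes and Subba Rao (2007). We use a condition of the latter kind.

**Definition 1.1.** For $r\ge2$, let $\alpha_r(t)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $s_1\le\dots\le s_r$, all $i<r$ with $s_{i+1}-s_i\ge t$, and all $A\in\sigma(X_{s_1},\dots,X_{s_i})$, $B\in\sigma(X_{s_{i+1}},\dots,X_{s_r})$.

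Thus $\alpha_r$ depends only on the $r$-dimensional marginals, and it is at most the strong mixing coefficient $\alpha$. Its decay does not even imply ergodicity (Remark B.1 gives an example for $r=4$).

Theorem 3.1 gives the exact almost sure limit of $\|f_n-Ef_n\|_\infty/\psi_n$ under the assumptions of Section 2, where mixing enters only through polynomial decay of one $\alpha_r$. For Poisson sampling under (1.1), in Wu's range of bandwidths, $r=4$ is enough. Theorem 3.2 shows that in this case the order four and the threshold for the exponent are both best possible. It also shows that no finite order is enough if the gaps are bounded away from zero and (1.1) is the only other restriction on dependence. We know of no earlier law of the logarithm for $f_n$ under mixing of finite order.

Theorem 3.1 does not contain every case of Wu's theorem. We use regularly varying bandwidths, a decay condition on $\nabla K$ and a bounded, mildly regular $g$. Moreover, we deduce our bivariate condition from (1.1) only when $g$ is bounded below by a power near zero. On the other hand, our condition admits multivariate Ornstein–Uhlenbeck processes, which (1.1) excludes under Poisson sampling. We leave the critical exponent itself open, and we claim no sharpness for $r>4$.

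The proof conditions on the whole path of $X$. The sampling instants then produce a martingale, which carries the entire law of the logarithm. Its compensator is a weighted occupation time of $X$, whose fluctuations are small enough to be controlled by $r$ moments.

Several ingredients have precedents.

- Martingale decompositions of $f_n$, for other filtrations, appear in Wu, Huang and Huang (2010). The small variance of occupation times goes back to Castellana and Leadbetter (1986).
- Lemma 2.4 combines the largest-gap recursion of Doukhan and Louhichi (1999) with elementary symmetric polynomials, which Schmidt et al. (1995) and Gopalan and Yehudayoff (2014) used under limited independence.
- Random signs are used as in Rio (2017), and Lemma 2.7 adapts the second moment method for Derrida's random energy model.

The letters $C,c$ denote positive constants that may change from line to line. An event holds *with high probability* (w.h.p.) if its complement has probability $O(n^{-c})$.

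## 2. Assumptions and preliminaries

**Assumption 1.** The density $f$ is bounded, and $E\|X_0\|^\nu<\infty$ for some $\nu>0$.

**Assumption 2.** The kernel $K$ is Lipschitz and $\int K=1$. With $\omega(u)=(1+\|u\|)^{-d-\nu}$ for some $\nu>0$,
$$|K(u)|+(1+\|u\|)\|\nabla K(u)\|\le C\omega(u)\quad\text{a.e.}$$

**Assumption 3.** $E\tau_1<\infty$ and $\sum_{k\ge0}\sup_{[k,k+1)}g<\infty$.

**Assumption 4.** The sequence $b_n^d$ is regularly varying with index $-\delta$, where $0<\delta<1$.

**Assumption 5.** There is $\eta\in(0,1]$ such that, for all cubes $Q,Q'$ of equal volume $h\le1$,
$$\int_k^{k+1}P(X_0\in Q,\ X_u\in Q')\,du\le\begin{cases}Ch^{1+\eta},&k=0,\\ Ch^2,&k=1,2,\dots\end{cases}$$

**Assumption 6.** $\alpha_r(t)=O(t^{-\kappa})$ with
$$\kappa>\kappa_r(\delta):=(1+\delta)\max\{r/2,\ 1/(1-\delta)\},$$
and one of the following holds:

(a) $r=4$, $\eta=1$ and $\delta\ge d/(d+2)$;

(b) $r$ is even, $r>d$ and $r\ge2+2/\eta$.

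In both cases $r\ge2+2/\eta\ge4$ and $\kappa>2$. For $d\le3$ and $\eta=1$, case (b) allows $r=4$ with every $\delta$.

Write $b=b_n$, $h=b^d$, $\sigma=(nh)^{1/2}$, $\lambda=nh\psi_n=\sigma(\log n)^{1/2}$ and
$$\Gamma=\Big(2\delta\|f\|_\infty\int K^2\Big)^{1/2},$$
where $\|f\|_\infty$ is the essential supremum. For $z\in\mathbb Z^d$ let $\omega_z(y)=\omega(y/b-z)$ and $p_z=E\omega_z(X_0)$. Then $\sum_z\omega_z\le C$, $\sum_zp_z\le C$ and $p_z\le Ch$. Call a family of Borel functions $(\phi_z)$ *admissible* if $|\phi_z|\le\omega_z$ for all $z$.

For $\theta=(u,a)\in\Theta=[0,1]^d\times[1/2,2]$, put $K_{z,\theta}(y)=K(a(z+u-y/b))$. This is the kernel at the point $b(z+u)$ with bandwidth $b/a$. Assumption 2 gives
$$|K_{z,\theta}|\le C\omega_z,\qquad|K_{z,\theta}-K_{z,\theta'}|\le C\|\theta-\theta'\|\,\omega_z,\tag{2.1}$$
and the same bounds hold for $K_{z,\theta}^2$.

Let $\mathscr G_j=\sigma(X,t_1,\dots,t_j)$, and set $g=0$ on $(-\infty,0)$. For bounded $\phi$ define
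$$A_m(\phi)=\sum_{j\le m}E[\phi(Y_j)\mid\mathscr G_{j-1}]=\int\phi(X_t)\sum_{j\le m}g(t-t_{j-1})\,dt,$$
$$M_m(\phi)=\sum_{j\le m}\phi(Y_j)-A_m(\phi),\qquad D_m(\phi)=A_m(\phi)-mE\phi(X_0).$$
The centered sum is $S_m=M_m+D_m$. The predictable variation of the martingale $M(\phi)$ satisfies $\langle M(\phi)\rangle_m\le A_m(\phi^2)$.

**Lemma 2.1.** *Let $U_z$ and $V_z$ be measurable with respect to two $\sigma$-fields whose strong mixing coefficient is $\alpha$. If $\sum_z|U_z|\le1$ and $\sum_z|V_z|\le1$, then $\sum_z|\operatorname{cov}(U_z,V_z)|\le4\alpha$.*

To see this, change the signs of the $U_z$ to make every covariance nonnegative. The sum is then the average of $\operatorname{cov}(\sum\epsilon_zU_z,\sum\epsilon_zV_z)$ over independent fair signs $\epsilon_z$. Each such covariance is at most $4\alpha$ by the usual inequality for variables bounded by one.

The next inequality is due to Freedman (1975).

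**Lemma 2.2.** *If $M$ is a martingale with $M_0=0$ and increments bounded in modulus by $B$, then for $y,v>0$,*
$$P(|M_m|\ge y\text{ and }\langle M\rangle_m\le v\text{ for some }m)\le2\exp\{-y^2/(2v+2By)\}.$$

The remaining lemmas hold under Assumptions 1–6, for large $n$, and are proved in Appendix A. Constants are uniform over admissible families.

**Lemma 2.3.** *For an admissible family put $v_z=\int_0^\infty|\operatorname{cov}(\phi_z(X_0),\phi_z(X_u))|\,du$. Then*

(i) *$\sum_zv_z^{r/2}\le Ch^{r/2+c}$;*

(ii) *if $\eta=1$, then $\sum_{z\in Z}v_z^2\le Ch^2(h^2|Z|)^{1-2/\kappa}$ for every finite $Z\subset\mathbb Z^d$.*

**Lemma 2.4.** *Let $(\phi_z)$ be admissible, $Z\subset\mathbb Z^d$, $y\ge1$ and $\rho=\max\{r,1+\kappa\}$. Let $w:\mathbb R\to[0,1]$ be nonrandom, with $T=\int w\le n$. Then*
$$P\Big(\sup_{z\in Z}\Big|\int w(t)\{\phi_z(X_t)-E\phi_z(X_0)\}\,dt\Big|>y\Big)\le\frac{CT}n\Big\{\frac{n^{r/2}}{y^r}\sum_{z\in Z}v_z^{r/2}+n^{-\kappa}\Big(\frac ny\Big)^{\rho}\log n\Big\}.$$

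**Lemma 2.5.** *W.h.p., $|D_m(\phi)|\le C\sigma$ simultaneously for all $m\le2n$, $z\in\mathbb Z^d$, $\theta\in\Theta$ and $\phi\in\{\omega_z,K_{z,\theta},K_{z,\theta}^2\}$.*

**Lemma 2.6.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, w.h.p.,*

(i) *$|S_m(K_{z,\theta})-S_n(K_{z,\theta'})|\le\varepsilon\lambda$ for all $z$, all $n\le m\le(1+\gamma)n$ and all $\|\theta-\theta'\|\le\gamma$;*

(ii) *$\|f_n-Ef_n\|_\infty\le(\Gamma+3\varepsilon)\psi_n$.*

**Lemma 2.7.** *For every $\varepsilon>0$, w.h.p. $\|f_n-Ef_n\|_\infty\ge(\Gamma-\varepsilon)\psi_n$.*

## 3. Uniform convergence of $f_n$

**Theorem 3.1.** *Under Assumptions 1–6,*
$$\lim_{n\to\infty}\psi_n^{-1}\sup_{x\in\mathbb R^d}|f_n(x)-Ef_n(x)|=\Big(2\delta\|f\|_\infty\int K^2\Big)^{1/2}\quad\text{a.s.}\tag{3.1}$$
*Suppose also that $f$ is Lipschitz and $\int\|u\||K(u)|\,du<\infty$. If $b_n=O(\psi_n)$, then $\|f_n-f\|_\infty=O(\psi_n)$ a.s. If $b_n=o(\psi_n)$, then (3.1) holds with $f$ in place of $Ef_n$.*

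The condition $b_n=O(\psi_n)$ forces $\delta\ge d/(d+2)$. So case (a) of Assumption 6 places no further restriction on $\delta$ in Wu's setting.

**Proof.** Let $n_k=\lfloor e^{\sqrt k}\rfloor$. Since $\sum_kn_k^{-c}<\infty$ for all $c>0$, the conclusions of Lemmas 2.6 and 2.7 hold a.s. at $n=n_k$ for all large $k$.

Take $n=n_k\le m\le n_{k+1}$. By regular variation, $m/n$, $a=b_n/b_m$ and $mb_m^d\psi_m/\lambda$ tend to one uniformly in $m$. For $x=b_n(z+u)$,
$$mb_m^d\{f_m(x)-Ef_m(x)\}=S_m(K_{z,(u,a)}).$$
By Lemma 2.6(i), this is within $\varepsilon\lambda$ of $nb_n^d\{f_n(x)-Ef_n(x)\}$. Hence all limit points of the sequence in (3.1) lie in $[\Gamma-2\varepsilon,\Gamma+4\varepsilon]$, and $\varepsilon$ is arbitrary. The other statements follow from $\|Ef_n-f\|_\infty\le Cb_n$. ∎

**Theorem 3.2.** *Let Assumptions 2 and 4 hold, with $K$ nonnegative and compactly supported. In each case below there is a stationary process, with a compactly supported Lipschitz density and the stated properties, for which*
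$$\limsup_n\psi_n^{-1}\|f_n-Ef_n\|_\infty=\limsup_n\psi_n^{-1}\|f_n-f\|_\infty=\infty\quad\text{a.s.}$$

(i) *The sampling is Poisson, $f(x,y;u)\le C(1+u^{-1/2})$, and $\alpha(t)=O(t^{-\kappa})$ for every $\kappa<(1+\delta)/(1-\delta)$.*

(ii) *The sampling is Poisson, $f(x,y;u)\le C(1+u^{-1/2})$, $\alpha_4(t)=O(t^{-\kappa})$ for every $\kappa<2(1+\delta)$, and $\alpha_3$ decays faster than every power.*

(iii) *An integer $r\ge2$ and a gap law on $[1,\infty)$ with finite mean (possibly a point mass) are given. The process has $f(x,y;u)=f(x)f(y)$ for $u\ge1$, and $\alpha_r$ decays exponentially.*

The proof is in Appendix B. The processes in (i) and (ii) satisfy (1.1), and Assumption 5 with $\eta=1$. Together they show that $\kappa_4(\delta)$ cannot be lowered and that $\alpha_4$ cannot be replaced by $\alpha_3$.

**Example 3.1.** Suppose that $f$ is bounded, (1.1) holds, and $g(u)\ge cu^{\gamma-1}$ on $(0,u_0)$, where $\gamma\ge1$ and $u_0\le1$. Put $F(u)=P(X_0\in Q,X_u\in Q')$. Then $F\le Ch$ and
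$$\int_0^{u_0}F(s+u)u^{\gamma-1}du\le Ch^2\qquad(s\ge0).$$
So the integral of $F$ over any unit interval in $[u_0/2,\infty)$ is at most $Ch^2$. Splitting at $u=h^{1/\gamma}$ gives $\int_0^{u_0}F\le Ch^{1+1/\gamma}$. Thus Assumption 5 holds with $\eta=1/\gamma$. This covers Gamma gaps of any shape $\gamma\ge1$, and gives $\eta=1$ for Poisson sampling.

**Example 3.2.** Let $X$ have $d\ge2$ independent stationary Ornstein–Uhlenbeck coordinates. Then $f(0,0;u)\asymp u^{-d/2}$ as $u\to0$, so (1.1) fails for Poisson sampling. However, $F(u)\le C\min\{h,h^2(1+u^{-d/2})\}$, so Assumption 5 holds for every $\eta<2/d$. The process mixes exponentially, and Assumption 6(b) holds for large even $r$.

For the optimal bandwidth we have $\delta=d/(d+2)$ and $\kappa_4(\delta)=\max\{8/3,d+1\}$. Example 3.1 and the two theorems therefore give the following.

**Proposition 3.1.** *Let the sampling be Poisson and $b_n=(n^{-1}\log n)^{1/(d+2)}$. Suppose that Assumptions 1 and 2 and (1.1) hold, $f$ is Lipschitz, and $\int\|u\||K(u)|\,du<\infty$. If $\alpha_4(t)=O(t^{-\kappa})$ with $\kappa>\max\{8/3,d+1\}$, then*
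$$\sup_{x\in\mathbb R^d}|f_n(x)-f(x)|=O\big((n^{-1}\log n)^{1/(d+2)}\big)\quad\text{a.s.}$$
*For nonnegative compactly supported $K$, this implication is false for every $\kappa<\max\{8/3,d+1\}$, and false for every $\kappa$ if $\alpha_3$ replaces $\alpha_4$.*

## Appendix A

**Proof of Lemma 2.3.** We have $\omega_z\le C\sum_{i\in\mathbb Z^d}\omega(i)1_{b(z+i+[0,1)^d)}$, with summable coefficients. Hence Assumption 5 gives
$$\int_k^{k+1}E\,\omega_z(X_0)\omega_z(X_u)\,du\le\begin{cases}Ch^{1+\eta},&k=0,\\ Ch^2,&k\ge1.\end{cases}\tag{A.1}$$
Let $v_{z,k}$ be the part of $v_z$ coming from $[k,k+1]$. It obeys the bounds in (A.1), and also $v_{z,k}\le p_z$. Lemma 2.1 gives $\sum_zv_{z,k}\le C(1+k)^{-\kappa}$.

Separating the indices with $\|z\|\le R/b$, where $R=h^{-\eta/(2d)}$, we get
$$\sum_z\min(p_z,h^{1+\eta})\le C\{R^dh^\eta+P(\|X_0\|>R/2)+(b/R)^\nu\}\le Ch^c.$$
Thus $\sum_zv_{z,k}\le C\min\{h^c,(1+k)^{-\kappa}\}$. Since $r\ge2+2/\eta$,
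$$\sum_zv_{z,0}^{r/2}\le Ch^{(1+\eta)(r/2-1)+c}\le Ch^{r/2+c}.$$
For $k\ge1$,
$$\|v_{\cdot,k}\|_{\ell^{r/2}}\le\|v_{\cdot,k}\|_{\ell^2}\le Ch\min\{h^c,(1+k)^{-\kappa}\}^{1/2}.$$
As $\kappa>2$, we have $\sum_{k\ge0}\min\{a,(1+k)^{-\kappa}\}^{1/2}\le Ca^{1/2-1/\kappa}$ for all $a>0$. Minkowski's inequality now gives (i).

If $\eta=1$, then $\sum_{z\in Z}v_{z,k}^2\le Ch^2\min\{h^2|Z|,(1+k)^{-\kappa}\}$ for all $k\ge0$. The same summation gives (ii). ∎

**Proof of Lemma 2.4.** Put $k=r/2$, and let $e_k$ denote the $k$th elementary symmetric polynomial. We first show that every summable real sequence with $|B_i|\le2q$ satisfies
$$\Big(\sum_iB_i\Big)^r\le C\{e_k((B_i))^2+e_k((B_i^2))+q^r\}.\tag{A.2}$$
Let $S=\sum B_i$ and $Q=\sum B_i^2$. Newton's identities, together with $|\sum B_i^l|\le Q^{l/2}$ for $l\ge2$, give
$$|S^k-k!\,e_k((B_i))|\le C\sum_{i=0}^{k-2}|S|^iQ^{(k-i)/2}.$$
By Young's inequality, $|S|^k\le C\{|e_k((B_i))|+Q^{k/2}\}$. Choosing distinct indices one at a time gives $k!\,e_k((B_i^2))\ge(Q-4kq^2)_+^k$. These two bounds prove (A.2).

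We may assume $y\le2n$, since otherwise the event is empty. Fix $z$, write $\xi_t=\phi_z(X_t)-E\phi_z(X_0)$, and set $B_i=\int_{iq}^{(i+1)q}w(t)\xi_t\,dt$, where $q=cy$ with $c$ small. Define
$$\mathcal T_a=\{s_1\le\dots\le s_a:\ s_{l+2}-s_l\ge q\text{ for all }l\le a-2\},$$
$$J_a(z)=\int_{\mathcal T_a}|E\xi_{s_1}\cdots\xi_{s_a}|\prod_lw(s_l)\,ds.$$
Apply (A.2) separately to the even and the odd blocks. Each monomial in the $B_i$ on the right has degree $r$, has a bounded coefficient, and uses no block more than twice. Distinct blocks of equal parity are at distance at least $q$, so the ordered time variables of each monomial lie in $\mathcal T_r$. Markov's inequality therefore gives
$$P\Big(\Big|\int w\xi\Big|>y\Big)\le Cy^{-r}J_r(z).\tag{A.3}$$

Clearly $J_1=0$ and $J_2\le Tv_z$. For $3\le a\le r$, split each tuple at its first largest gap, which is at least $q/2$. This gives
$$J_a\le R_a+\sum_{i=2}^{a-2}J_iJ_{a-i},$$
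where $R_a(z)$ is the weighted integral of the absolute covariance of the two resulting products. By induction,
$$J_r\le C\Big(J_2^{r/2}+\sum_{a=3}^rR_a^{r/a}\Big).\tag{A.4}$$

The tuples whose largest gap lies in $[l,2l)$ have weighted measure at most $CT\min(l,n)^{a-1}$. For each of them, the absolute covariances sum over $z$ to at most $Cl^{-\kappa}$, by Lemma 2.1. Summing over $l=2^iq/2$, $i\ge0$, we obtain
$$x_a:=y^{-a}\sum_zR_a(z)\le CT(y^{-1-\kappa}+y^{-a}n^{a-1-\kappa})\log n\le\frac{CT}n\,n^{-\kappa}(n/y)^\rho\log n.$$
By (A.3) and (A.4), the probability in the lemma is at most
$$CT^{r/2}y^{-r}\sum_{z\in Z}v_z^{r/2}+C\sum_{a=3}^rx_a^{r/a}.$$
It is also at most one, so $x_a^{r/a}$ may be replaced by $x_a$. Since $T\le n$, the lemma follows. ∎

**Proof of Lemma 2.5.** Let $\Omega_n$ be the event that no unit interval contains more than $\lceil\log^2n\rceil$ of the points $t_0,\dots,t_{2n}$. It holds w.h.p., because $P(t_k\le1)\le e(Ee^{-\tau_1})^k$. On $\Omega_n$, Assumption 3 gives
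$$\sum_{j\le2n}g(t-t_{j-1})\le W:=C\log^2n.$$

Every set $\{1,\dots,m\}$ with $m\le2n$ is a disjoint union of $O(\log n)$ dyadic intervals $I\subset\{1,\dots,2n\}$. Condition on the sampling instants and apply Lemma 2.4 to each weight $w=W^{-1}\sum_{j\in I}g(\cdot-t_{j-1})$. The values of $T/n$ add up to $O(\log n)$ over all $I$. Hence, for $y\ge\sigma/\log^2n$,
$$P\Big(\Omega_n,\ \max_{m\le2n}\sup_{z\in Z}|D_m(\phi_z)|>y\Big)\le n^{o(1)}\Big\{\frac{n^{r/2}}{y^r}\sum_{z\in Z}v_z^{r/2}+n^{-\kappa}(n/y)^\rho\Big\}.\tag{A.5}$$

We now chain in $\theta$, to a depth that depends on $z$. Let $j(z)$ be the least $j\ge0$ with $np_z\le2^j\sigma$. Put $J=\max_zj(z)$ and $Z_j=\{z:j(z)\ge j\}$. Then $2^J\le C\sigma$, and $|Z_j|\le C2^{-j}\sigma/h$ for $j\ge1$.

Let $H_{z,\theta}$ stand for $K_{z,\theta}$ or its square. For $j\ge1$, let $H^j_{z,\theta}$ be its value at the point nearest to $\theta$ in a grid of mesh $2^{-j}$, and let $H^0_{z,\theta}=0$. By (2.1), the families
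$$c2^j(H^j_{z,\theta}-H^{j-1}_{z,\theta}),\qquad z\in Z_j,$$
are admissible. As $\theta$ varies there are at most $C2^{j(d+1)}$ of them. At level $j=0$ take the single family $(\omega_z)$.

Suppose that $|D_m|\le2^j\sigma/(J+1)$ on all families of level $j$, for every $j\le J$ and $m\le2n$. Then $|D_m(\omega_z)|\le\sigma$ and $|D_m(H^{j(z)}_{z,\theta})|\le C\sigma$. As $A_m$ is a positive functional,
$$|D_m(H_{z,\theta}-H^{j(z)}_{z,\theta})|\le C2^{-j(z)}\{D_m(\omega_z)+4np_z\}\le C\sigma.$$
So the conclusion of the lemma holds. By (A.5), the probability that $\Omega_n$ occurs and the supposition fails at level $j$ is at most
$$n^{o(1)}\Big\{2^{j(d+1-r)}h^{-r/2}\sup\sum_{z\in Z_j}v_z^{r/2}+2^{j(d+1-\rho)}n^{-\kappa}(n/\sigma)^\rho\Big\},\tag{A.6}$$
the supremum being over admissible families. Since $J=O(\log n)$, it suffices to bound (A.6) by $Cn^{-c}$.

In case (a) we have $\kappa>d+1$, and in case (b) we have $r\ge d+1$. Thus $\rho\ge d+1$. Also $n^{-\kappa}(n/\sigma)^\rho=n^{-\kappa+\rho(1+\delta)/2+o(1)}$, and $\kappa>\rho(1+\delta)/2$ is equivalent to $\kappa>\kappa_r(\delta)$. This settles the second term.

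Lemma 2.3(i) settles the first term if $j=0$ or $r>d$. There remains case (a) with $d\ge4$ and $j\ge1$. By Lemma 2.3(ii) and $2^j\le C\sigma$, the first term is then at most
$$C2^{j(d-3)}(2^{-j}\sigma h)^{1-2/\kappa}\le C\sigma^{d-3}h^{1-2/\kappa}\le h^{3/d-2/\kappa+o(1)}.$$
The last step uses $\sigma\le h^{-1/d+o(1)}$, which follows from $\delta\ge d/(d+2)$. The exponent is positive because $\kappa>d+1$. ∎

Let $\mathcal E_n$ be the intersection of $\Omega_n$ with the event of Lemma 2.5. Note that $\sigma=o(\lambda)$ and $\lambda=o(nh)$.

**Proof of Lemma 2.6.** First consider the indices with $p_z\le1/n$. Put $U=\sum_{j\le2n}\omega_z(Y_j)$ and $A=A_{2n}(\omega_z)$. Since $e^x\le1+2x$ on $[0,1]$, we have $Ee^{U-2A}\le1$. Therefore
$$E(e^U-1)e^{-2A}\le1-Ee^{-2A}\le4np_z.$$
On $\mathcal E_n$ we have $A\le C_1\sigma$ for these indices. Moreover,
$$\sum_zP(U\ge3C_1\sigma,\ A\le C_1\sigma)\le Cne^{-C_1\sigma}.$$
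So w.h.p. $|S_m(K_{z,\theta})|\le C\sigma$ for all such $z$, all $\theta$ and all $m\le2n$.

At most $Cn$ indices remain. Restricting $\theta$ to a grid of mesh $1/n$ changes $S_m$ by $O(1)$, and on $\mathcal E_n$ replacing $S_m$ by $M_m$ changes it by $O(\sigma)$. For $\gamma<1$ consider

- $M_m(K_{z,\theta})-M_n(K_{z,\theta})$ with $n\le m\le(1+\gamma)n$;
- $M_n(K_{z,\theta}-K_{z,\theta'})$ with $\|\theta-\theta'\|\le2\gamma$;
- $M_n(K_{z,\theta})$ with $p_z\le\gamma h$.

There are at most $n^C$ such variables. On $\mathcal E_n$, each has predictable variation at most $C\gamma nh+C\sigma$, by (2.1). By Lemma 2.2, the probability that $\mathcal E_n$ occurs and a given one exceeds $\varepsilon\lambda/3$ in modulus is at most $2n^{-c\varepsilon^2/\gamma}$ for large $n$. A small $\gamma$ therefore gives (i). It also gives $|S_n(K_{z,\theta})|\le\varepsilon\lambda$ whenever $p_z\le\gamma h$.

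At most $C/(\gamma h)$ indices have $p_z>\gamma h$. For them take $\theta=(u,1)$, with $u$ in a fixed finite $\gamma$-net of $[0,1]^d$. On $\mathcal E_n$,
$$\langle M(K_{z,\theta})\rangle_n\le v+C\sigma,\qquad v:=nh\|f\|_\infty\int K^2=nh\Gamma^2/(2\delta).$$
By Lemma 2.2, the probability that $\mathcal E_n$ occurs and one of these $|M_n(K_{z,\theta})|$ exceeds $(\Gamma+\varepsilon)\lambda$ is at most $n^{\delta-\delta(1+\varepsilon/\Gamma)^2+o(1)}$. Together with (i), this proves (ii). ∎

**Proof of Lemma 2.7.** *Step 1: choice of points.* The function $x\mapsto h^{-1}EK^2((x-X_0)/b)$ converges in $L^1$ to $f\int K^2$. So, for each $\varepsilon'>0$ and large $n$, it exceeds $(1-\varepsilon')\|f\|_\infty\int K^2$ somewhere in at least $c(\varepsilon')/h$ of the cubes $b(z+[0,1)^d)$. Let $\varepsilon'\to0$ slowly. We obtain $2N=h^{-1+o(1)}$ distinct indices $z$ and functions $\phi_z=K_{z,(u_z,1)}$ such that $nE\phi_z^2(X_0)=(1+o(1))v$ uniformly.

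If $t_{j-1}\in[i,i+1)$, then $|E[\phi_z(Y_j)\mid\mathscr G_{j-1}]|\le CF_{z,i}$, where
$$F_{z,i}=\sum_{k\ge0}\Big(\sup_{(k-1,k+1)}g\Big)\int_{i+k}^{i+k+1}\omega_z(X_t)\,dt.$$
By (A.1) and Assumption 3, $EF_{z,i}^2\le Ch^{1+\eta}$. Hence $Q_z=\sum_{0\le i\le nh^{-\eta/4}}F_{z,i}^2$ exceeds $nh^{1+\eta/2}$ with probability at most $Ch^{\eta/4}$.

Let $Z$ consist of the $N$ indices with the smallest $Q_z$. This set is $\mathscr G_0$-measurable. By Markov's inequality, w.h.p. $\max_{z\in Z}Q_z\le nh^{1+\eta/2}$ and $t_n\le nh^{-\eta/4}$. When these events and $\mathcal E_n$ occur, the squared conditional means sum over $j\le n$ to at most $CQ_z\log^2n=o(v)$. Thus w.h.p.
$$\langle M(\phi_z)\rangle_n=A_n(\phi_z^2)-o(v)=(1+o(1))v\quad\text{uniformly in }z\in Z.\tag{A.7}$$

*Step 2: exponential martingales.* Let $y=\{2v\log(1/h)\}^{1/2}$, so that $y\sim\Gamma\lambda$. For $0<\beta\le1$ put $\vartheta=\beta y/v$, which tends to zero, and
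$$L^\beta_{z,m}=\prod_{j\le m}\frac{e^{\vartheta\phi_z(Y_j)}}{E[e^{\vartheta\phi_z(Y_j)}\mid\mathscr G_{j-1}]}.$$
Given $\mathscr G_0$, this is a positive martingale with mean one. Its maximum therefore exceeds $x$ with conditional probability at most $1/x$.

Write $\mu_{z,m}=M_m(\phi_z)/y$ and $V_{z,m}=\langle M(\phi_z)\rangle_m/v$. A bounded centered variable $\xi$ satisfies $\log Ee^{\vartheta\xi}=(1+O(\vartheta))\vartheta^2E\xi^2/2$. Hence, on the event (A.7), uniformly in $z\in Z$ and $m\le n$,
$$\log L^\beta_{z,m}=\{2\beta\mu_{z,m}-\beta^2V_{z,m}+o(1)\}\log(1/h).\tag{A.8}$$

Fix $\beta\in(1/2,1)$ and put $a=(1-\beta)^2/4$. W.h.p. $L^1_{z,m}\le h^{-1-a}$ for all $z\in Z$ and $m\le n$, that is, $2\mu_{z,m}-V_{z,m}\le1+a+o(1)$. Then
$$2\beta\mu_{z,m}-\beta^2V_{z,m}\le\beta(1+a)+\beta(1-\beta)+o(1)\le1-3a+o(1).$$
So w.h.p. $L_z^*:=\max_{m\le n}L^\beta_{z,m}\le B:=h^{-1+2a}$ for all $z\in Z$. Also $E[\min(L_z^*,B)^2\mid\mathscr G_0]\le2B$. Consequently, w.h.p.
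$$\sum_{z\in Z}(L_z^*)^2\le NBh^{-a}=N^2h^{a+o(1)}.\tag{A.9}$$

*Step 3: conclusion.* Let $U_m=\sum_{z\in Z}L^\beta_{z,m}$. Its $j$th increment is the conditionally centered version of
$$\sum_{z\in Z}L^\beta_{z,j-1}\frac{e^{\vartheta\phi_z(Y_j)}-1}{E[e^{\vartheta\phi_z(Y_j)}\mid\mathscr G_{j-1}]}.$$
Since $\sum_z\omega_z\le C$, the square of this sum is at most $C\vartheta^2\sum_z(L^\beta_{z,j-1})^2\omega_z(Y_j)$, by the Cauchy–Schwarz inequality. On $\mathcal E_n$ we have $\vartheta^2A_n(\omega_z)\le C\log n$. By (A.9), w.h.p. $\langle U\rangle_n\le N^2h^{a/2}$. Stop $U$ just before its predictable variation passes this level. Chebyshev's inequality then shows that $U_n\ge N/2$ w.h.p.

Put $\beta'=2\beta-1$. By Markov's inequality, w.h.p. $\sum_{z\in Z}L^{\beta'}_{z,n}\le Nh^{-a}$. Some $z\in Z$ therefore has $L^\beta_{z,n}/L^{\beta'}_{z,n}\ge h^a/2$. For this $z$, (A.7) and (A.8) give
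$$\mu_{z,n}\ge\frac{\beta+\beta'}2-\frac{1-\beta}8-o(1)\ge\beta'.$$
Thus w.h.p. $nh\|f_n-Ef_n\|_\infty\ge\beta'y-C\sigma$. Take $\beta$ close to one. ∎

## Appendix B

**Proof of Theorem 3.2.** Part (i) uses long sojourns, as do the classical examples of Doukhan, Massart and Rio (1994). Parts (ii) and (iii) flip binary digits in the manner of Owen's (1995) scrambling. Part (iii) also uses Joffe's (1974) construction of $r$-wise independent variables.

*Common setting.* Identify $y\in[0,1]^d$ with the sequence of signs $\epsilon_j(y)=\pm1$ given by the interleaved binary digits of its coordinates. Lebesgue measure corresponds to independent fair signs.

Let $n_k$ increase sufficiently fast. Choose multiples $j_k$ of $d$ with $h_k=2^{-j_k}\asymp b_{n_k}^d$. The first $j_k$ signs determine a dyadic cube, called a *$k$-cell*. It is *central* if it lies in $[1/3,2/3]^d$. At level $k$ we write $n=n_k$, $h=h_k$, $\ell=\log n$ and $\sigma=(nh)^{1/2}$, and often omit the index $k$ elsewhere.

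We construct processes with uniform marginal law. For each we show that, with probability tending to one along $n_k$,
$$nb_n^d|f_n(x)-Ef_n(x)|\ge c\ell\sigma\tag{B.1}$$
for some $x$ within $O(b_n)$ of a central cell.

This suffices. Apply to each coordinate the quantile function of the trapezoidal density that equals one on $[1/4,3/4]$ and has support $[-1/4,5/4]$. This map fixes $[1/4,3/4]$, preserves the stated bounds and makes $f$ Lipschitz. At the points in (B.1), $f_n$ is unchanged and $Ef_n=f=1$. Finally $\ell\sigma/\lambda\to\infty$, and divergence in probability along a subsequence makes the upper limit infinite a.s.

For (i) and (ii), let $\zeta_j(t)$, $j\ge1$, be independent stationary sign processes. The sign $\zeta_j$ is redrawn with mean $a_j\ge0$ at the jumps of a Poisson clock of rate $4^j$, where $\sum_ja_j<\infty$. The Markov process $\zeta=(\zeta_j)$ has a bounded marginal density. Its transition density at lag $u$ is at most
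$$\prod_j(1+a_j)(1+e^{-4^ju})\le C(1+u^{-1/2}).\tag{B.2}$$

*Part (i).* Take all $a_j=0$. Independently for each $k$, let episodes of length $q_k=\ell\sigma$ start at Poisson rate $\pi_k=\ell/n$. Each episode carries an independent uniform $k$-cell.

Let $X^0=\zeta$. During an episode of level $k$, obtain $X^k_t$ from $\zeta(t)$ by replacing its first $j_k$ signs with those of the cell. If such episodes overlap, use the one that started last. At other times let $X^k_t=X^{k-1}_t$. Since $\sum\pi_kq_k<\infty$, the limit $X_t=\lim_kX^k_t$ exists a.s. and is uniform.

Given the episode times, the density of $(X_0,X_u)$ is bounded by (B.2), with an extra factor $1/h_k$ if both times are governed by the same episode of level $k$. That event has probability at most $\pi_kq_k$, and $\pi_kq_k/h_k=\ell^2/\sigma$ is summable. This gives the density bound.

On $[t,\infty)$, $X$ coincides with a process built only from the randomness after time zero, unless a clock has no jump in $(0,t]$ or an episode covers $[0,t]$. Hence
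$$\alpha(t)\le2\sum_je^{-4^jt}+2t^{-\kappa}\sum_k\pi_kq_k^{1+\kappa}.$$
The last series converges for $0<\kappa<(1+\delta)/(1-\delta)$.

The process $X^{k-1}$ mixes exponentially, so Theorem 3.1 applies to it, by case (b). Choose $n_k$ so large that its estimator satisfies $\|f_n-Ef_n\|_\infty\le2\Gamma\psi_n$ with probability at least $1-1/k$. Choose the later terms so that $n_k\sum_{i>k}\pi_iq_i\to0$. Then $X$ and $X^k$ give the same first $n_k$ observations with probability tending to one.

Consider the first episode of level $k$ that starts after zero and has a central cell. With probability tending to one it is uninterrupted, ends before $t_n$, and contains at least $cq_k$ sampling instants. Take the side of the cells to be a small multiple of $b_n$. Then we can choose $x$ with $K((x-y)/b_n)\ge c$ throughout this cell.

The episode adds at least $cq_k$ to $nb_n^df_n(x)$. The values of $X^{k-1}$ overwritten at level $k$ had contributed at most $Cn\pi_kq_kh=o(q_k)$ in mean, because the episodes and $x$ are independent of $X^{k-1}$. Since $K\ge0$, (B.1) follows.

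*A reduction for (ii) and (iii).* Now take the side of the cells to be a large multiple of $b_n$. The sign $\epsilon_{j_k+1}$ splits a cell $z$ into two halves, with centers $x_\pm$. Then
$$G_z(y):=K((x_+-y)/b_n)-K((x_--y)/b_n)=1_z(y)\,\epsilon_{j_k+1}(y)\,\chi(y),$$
where $\chi$ is a bounded function of the later signs with mean $\bar\chi=2b_n^d/h\asymp1$. For central $z$ we have $Ef_n(x_+)=Ef_n(x_-)$. So (B.1) holds if $\Delta=\sum_{j\le n}G_z(Y_j)$ satisfies $|\Delta|\ge c\ell\sigma$ for some central $z$.

*Part (ii): construction.* At level $k$ put $L=\ell^6$, and choose even integers $m\sim n/\ell^5$ and $D\sim\{m/(h\ell)\}^{1/2}$. A *run* is an exchangeable vector of $m$ signs whose sum equals each of $\pm D$ with probability $m/(2D^2)$, and is zero otherwise.

The law of a run is symmetric, and its sum has second moment $m$. Hence any three coordinates are independent and fair. The fourth moment of the sum is $mD^2$, so the mean product of four distinct coordinates is $O(D^2/m^3)$. Their law is therefore within $C/(m^2h)$ of the fair law in total variation.

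For each $k$-cell $z$, concatenate independent runs, with a common uniform phase, into a stationary sequence $\varsigma^k_i(z)$, $i\in\mathbb Z$. Let $N_k$ be a two-sided Poisson clock of rate $1/L_k$. These objects are independent across levels and independent of $\zeta$.

Take $a_{j_k+1}=1/\log n_k$ and all other $a_j=0$. Define the signs of $X_t$ successively. They equal those of $\zeta(t)$, except that
$$\epsilon_{j_k+1}(X_t)=\zeta_{j_k+1}(t)\,\varsigma^k_{N_k(t)}(z),$$
where $z$ is the $k$-cell of $X_t$. The process is stationary and has uniform marginal law. Given all $\varsigma^k$ and $N_k$, the map $\zeta(t)\mapsto X_t$ is a bijection on the first $j$ signs, for every $j$. Hence (B.2) gives the density bound, also conditionally.

*Part (ii): mixing.* Fix four times, split into two groups by a gap of length at least $t\ge1$. Compare $X$ with the model in which all $\varsigma^k_i(z)$ are independent and fair, and every clock has an extra jump in the middle of this gap. In that model the two groups are independent.

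Given the clocks, couple the two models one sign position at a time. The conditional laws at a position can differ only in the following cases.

1. The clock of $\zeta_j$ has no jump in the gap. This has probability at most $e^{-4^jt}$.
2. The clock $N_k$ has no jump in the gap, and two points from different groups share a $k$-cell. This has probability at most $Ch_ke^{-t/L_k}$.
3. All four points share a $k$-cell and use distinct coordinates of one run. The conditional laws then differ by at most $C/(m_k^2h_k)$.

Let $u_1,u_2,u_3$ be the successive time differences. By (B.2), given $N_k$, the four points share a cell with probability at most $Ch_k^3\prod_l(1+u_l^{-1/2})$. Case 3 requires fewer than $m_k$ jumps of $N_k$ in the distinguished gap, which has probability at most $C_\kappa(m_kL_k/t)^\kappa$. It also requires a jump in each other gap, which has probability at most $\min(1,u_l)$. So case 3 has probability at most $Ch_k^3(m_kL_k/t)^\kappa$. Altogether,
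$$\alpha_4(t)\le C\sum_je^{-4^jt}+C\sum_kh_ke^{-t/L_k}+Ct^{-\kappa}\sum_kh_k^2m_k^{-2}(m_kL_k)^\kappa.\tag{B.3}$$
The terms of the last series are $n_k^{\kappa-2(1+\delta)+o(1)}$, so it converges for $\kappa<2(1+\delta)$. The first two sums decay faster than every power of $t$, because $\sum_kh_kL_k^p<\infty$ for all $p$. They alone bound $\alpha_3$, since case 3 needs four points.

*Part (ii): deviation.* Since $N_k(t_n)=O_P(n/L)=o_P(m)$, with probability tending to one all $n$ instants use the run that contains the index $N_k(0)$. Since $m/D^2\sim h\ell$, with probability tending to one this run has nonzero sum in some central cell. Let $z$ be the first such cell.

Given its sum, the coordinates of the run have mean $\pm D/m$ and nonpositive covariances. The expected number of pairs $j,j'\le n$ with $N_k(t_j)=N_k(t_{j'})$ is $O(nL)$. Therefore
$$\Big|\sum_{j\le n}\varsigma^k_{N_k(t_j)}(z)\Big|=nD/m+O_P(\sqrt{nL})=(1+o_P(1))\,\ell^2(n/h)^{1/2}.$$
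Let $\mathscr H$ be generated by $\varsigma^k$, its phase, $N_k$ and the sampling instants. Given $\mathscr H$, the signs of a single $Y_j$ at positions other than $j_k+1$ are fair given the preceding ones. Hence
$$E[\Delta\mid\mathscr H]=\ell^{-1}h\bar\chi\sum_{j\le n}\varsigma^k_{N_k(t_j)}(z),$$
whose modulus is of exact order $\ell\sigma$ in probability.

Given $\mathscr H$, the covariance of two terms of $\Delta$ at time lag $u$ is at most $Ch^2(1+u^{-1/2})$ in modulus. The coupling above, with $\varsigma^k$ and $N_k$ held fixed, also bounds it by the first two sums of (B.3) at $t=u$, without the term of level $k$. For $u\ge L_k$ this is $O(n^{-2})$ if $n_k$ grows fast enough. Thus
$$E\operatorname{var}(\Delta\mid\mathscr H)\le C(nh+nh^2L+1)=O(\sigma^2),$$
and (B.1) follows.

*Part (iii).* We first build a stationary sequence $(V_i)$. Start from independent uniform points and modify their signs level by level.

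At level $k$, cut $\mathbb Z$, with a uniform phase, into runs of $R$ groups of $M$ consecutive integers. Here $M\sim n/\ell^2$, and $R\asymp\ell^3$ is a power of two. For each run and each $k$-cell, draw independently a uniform polynomial of degree less than $r$ over the field with $R$ elements. Apply to its $R$ values a balanced sign function that maps zero to $+1$. The resulting signs $\varsigma_1,\dots,\varsigma_R$ are fair and $r$-wise independent. They are all $+1$ with probability at least $R^{-r}$.

Consider the signs at position $j_k+1$ of those points of group $l$ that lie in this cell. Multiply each by $\varsigma_l$ and by the sign of their sum, using a fair coin if the sum is zero. Given the earlier positions, any $r$ of the new signs are independent and fair. So any $r$ of the $V_i$ are independent and uniform.

Put $X_t=V_{N(t)}$, where $N$ is an independent stationary renewal counting process with spacings uniform on $(0,1)$. Two values at lag at least one are independent. The $r$-dimensional marginals are the same as for independent $V_i$. In that case $X_t$, together with the time to the next renewal, is a Markov process satisfying Doeblin's condition. Hence $\alpha_r$ decays exponentially.

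The $n$ sampled indices are distinct and of size $O_P(n)$, whereas $RM\asymp n\ell$. With probability tending to one they lie in one run, and some central cell has all $\varsigma_l=+1$ in this run, since $R^rh\to0$. Let $z$ be the first such cell. Its choice is independent of the first $j_k$ signs. By pairwise independence and Chebyshev's inequality, with probability tending to one each group of the run has at most $2Mh$ points in $z$, and $(1+o(1))nh$ sampled points lie in $z$.

Condition on the sampled indices, the first $j_k$ signs, and the phase and polynomials of level $k$. A sum of $p$ independent fair signs has mean modulus at least $c\sqrt p$. So each new sign in $z$ has mean at least $c(Mh)^{-1/2}$. Different groups are independent. Within a group, the product of two new signs has mean zero, so their covariance is nonpositive. The sampled signs in $z$ therefore sum to at least
$$cnh(Mh)^{-1/2}-O_P(\sigma)\ge c\ell\sigma-O_P(\sigma).$$
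Given the construction up to position $j_k+1$, the later signs are fair, and independent for any two distinct points. Hence $\Delta$ is $\bar\chi$ times this sum, plus $O_P(\sigma)$. This gives (B.1). ∎

**Remark B.1.** Take $\zeta$ with all $a_j=0$. Replace the successive values of $\zeta_1$ by independent blocks of five fair signs conditioned to have product one, with a uniform phase. This changes the law of $\zeta$ but not its four-dimensional marginals. An equal mixture of the two laws is not ergodic. Yet it satisfies Assumptions 1 and 5 with $\eta=1$, and its coefficient $\alpha_4$ decays exponentially.
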